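# Output Range Analysis with Sound Abstractions of Optimal Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how small a sound abstraction of a ReLU network can be when it must also be precise. Prabhakar and Rahimi Afzal proved that merging neurons yields an interval neural network (INN) that over-approximates the given network, but gave no bound on the loss of precision. We add such a bound to the same soundness guarantee, using a different construction. Every network with $k$ layers, $d$ inputs and weight matrices of stable rank at most $r$ has an abstraction that is sound on all inputs, has error $\varepsilon$ relative to the product of the layer norms, and has
$$O\big(r\varepsilon^{-2}\,(k^3\log(kr/\varepsilon)+\log d)\big)$$
hidden neurons, whatever the original widths. For fixed depth and $d\ge(r/\varepsilon^2)^2$ we prove a matching lower bound against all sound INNs. On some networks for which our abstraction has $O(\log d)$ neurons, merging needs $2^{\Omega(d)}$.

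## 1 Introduction

Safety proofs for systems with learned controllers repeatedly ask which outputs a neural network can produce on a given set of inputs. The question is NP-hard [2], and exact solvers branch on individual neurons. It is therefore useful to replace the network by a smaller one that retains all of its behaviors.

Prabhakar and Rahimi Afzal [1] introduced interval neural networks for this purpose. From an INN $T$ and a partition $P$ of its hidden neurons they build a quotient $T/P$, and their main theorem is the inclusion $[\![T]\!]\subseteq[\![T/P]\!]$ of input-output relations. The theorem does not limit how much larger the right-hand side is. Their experiments show that this depends strongly on $P$, and they leave the choice of a good partition open.

We show that a good partition need not exist, although a good abstraction always does. Our main result, Theorem 1, applies to every INN and has the same soundness conclusion as [1]. It also bounds the spurious behaviors at every input, with a number of neurons that does not depend on the hidden widths. Theorem 2 shows that, for neural networks of fixed depth and large input dimension, no construction can use asymptotically fewer neurons. If soundness is needed only on a given input set, Theorem 3 removes the dependence on the input dimension and allows arbitrary Lipschitz activations.

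The construction has two parts. We first *thin* each hidden layer by keeping a reweighted random sample of its neurons, and prove that the error is small at all inputs simultaneously. We then attach a *guard*, a small subnetwork that computes an upper bound on this error and passes it to the outputs through interval weights. The obvious bound is a multiple of the Euclidean norm of the input, which is expensive to compute. We replace it by a seminorm that needs only logarithmically many neurons in the input dimension.

**Related work.** Sotoudeh and Thakur [3] extend the soundness theorem of [1] to other weight domains and activations. Our lower bound for merging also covers their construction. Other reductions for verification appear in [4, 5, 6], and approximate bisimulation [7] bounds the error when the merged neurons are nearly equivalent. These works do not guarantee a width-independent size at a prescribed precision.

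Uniform compression has been studied outside verification. Rauchwerger, Jegelka and Levie [8] compress dense networks with the weak regularity lemma, whose partitions have size exponential in $1/\varepsilon^2$. For their networks, with the other parameters fixed, Theorem 3 gives width $O(\varepsilon^{-2}\log(1/\varepsilon))$, though our network need not be dense. Wang, Wang and Ziyin [9] obtain width $O(\log^d(1/\varepsilon))$ for analytic activations. The neuron coresets of [10] grow with the dimension of the preceding layer. Closest to our thinning step is the work of Shamir [11], who samples and rescales neurons in a similar way and has a better dependence on depth. His error is a mean square over a fixed finite sample, which does not yield soundness.

Our analysis borrows zonotope sampling from [12], stable-rank sampling from [13], and chaining by uniform convexity from [14, 15]. The guard and the lower bound draw on the theory of Gelfand widths [16] and on Gaussian $\ell_1$ embeddings [17].

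## 2 Interval Neural Network

We recall the model of [1] in matrix form, and then define precision.

**Preliminaries.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $B$ for the Euclidean unit ball and $d_H$ for the Euclidean Hausdorff distance. Inequalities, maxima, absolute values and $\sigma(t)=\max(t,0)$ act entrywise. We put $x^\pm=\sigma(\pm x)$ and $\bar x=(x,1)$. The letters $C,c$ denote positive absolute constants whose values may change.

**Definition 1 (Interval Neural Network).** An INN $T$ with $k$ layers has node sets $S_0,\dots,S_k$, matrices $W_i^l\le W_i^u$ in $\mathbb R^{S_{i+1}\times S_i}$, and biases $b_{i+1}^l\le b_{i+1}^u$ in $\mathbb R^{S_{i+1}}$, for $0\le i<k$. We set $d=|S_0|$. A layer is a *point layer* if its lower and upper weights and biases agree. A *neural network* (NN) has only point layers.

**Definition 2 (Semantics).** We have $(x,y)\in[\![T]\!]$ if there are $v_0=x,v_1,\dots,v_k=y$ with $v_{i+1}=\sigma(W_iv_i+b_{i+1})$ for some $W_i^l\le W_i\le W_i^u$ and $b^l_{i+1}\le b_{i+1}\le b^u_{i+1}$. The set of such $y$ is $\mathit{Post}_T(x)$.

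An INN $\hat T$ with the same inputs and outputs is *sound* for $T$ if $[\![T]\!]\subseteq[\![\hat T]\!]$. Its *excess* at $x$ is
$$\max_{\hat y\in \mathit{Post}_{\hat T}(x)}\ \min_{y\in \mathit{Post}_T(x)}\|\hat y-y\|_\infty .$$
If $\hat T$ is sound and has excess at most $e$ on a set $I$, then each of its output ranges over $I$ contains the true range and overshoots each end by at most $e$.

The excess scales with the weights, so it must be measured against their size. For a pair $W=(W^l,W^u)$ let
$$\|W\|=\max_{v\in B}\big\|\max(|W^lv|,|W^uv|)\big\|,\qquad \|W\|_F^2=\tfrac12\big(\|W^l\|_F^2+\|W^u\|_F^2\big).$$
These are the usual norms when $W^l=W^u$. To absorb the biases, add a node of constant value $1$ to every layer but the last. This gives a bias-free INN $\bar T$ with input $\bar x$ and matrices
$$\bar W_i^\bullet=\begin{pmatrix}W_i^\bullet&b_{i+1}^\bullet\\0&1\end{pmatrix},\qquad \bullet\in\{l,u\},$$
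where the bottom row is omitted for $i=k-1$.

**Definition 3.** For $r\ge2$, the INN $T$ is *$(L,r)$-bounded* if there are $L_0,\dots,L_{k-1}>0$ with product $L$ such that $\|\bar W_i\|\le L_i$ and $\|\bar W_i\|_F^2\le rL_i^2$ for all $i$.

Every INN is $(L,r)$-bounded for some $L$ and $r$. For an NN one can take $L$ to be the product of the spectral norms and $r$ to be a bound on the stable ranks $\|\bar W_i\|_F^2/\|\bar W_i\|^2$.

**Problem 1 (Precise abstraction).** Given an $(L,r)$-bounded INN and $0<\varepsilon\le1$, find a sound INN with few hidden nodes whose excess at every $x$ is at most $\varepsilon L\|\bar x\|$.

## 3 Our Approach

Section 3.1 constructs the abstraction, Section 3.2 shows that its size is optimal, and Section 3.3 turns to range computation. All proofs are in the supplementary material.

### 3.1 Abstraction of an INN

We first explain why merging cannot solve Problem 1. In $T/P$, the interval on the edge from a block $\hat s$ to a block $\hat s'$ is $|\hat s|$ times the convex hull of the concrete weights between them.

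Consider the NN $T_d$ with one hidden layer, one output and no biases. It has a hidden node for each $\xi\in\{\pm1\}^d$, with incoming weights $\xi/\sqrt{d2^d}$ and outgoing weight $2^{-d/2}$. This network is $(1,2)$-bounded.

**Proposition 1.** Let $d\ge4$ and $I=[-d^{-1/2},d^{-1/2}]^d$. The output of $T_d$ on $I$ is at most $1/4$. For every partition $P$ of the hidden layer into at most $e^{d/8}$ blocks, $T_d/P$ has an output of at least $1/2$ on $I$. The same holds for the abstraction of [3] over any weight domain.

The loss arises because a block can imitate a different member at each input. We instead fix the surviving nodes once, and account for the error separately.

**Definition 4 (Thinning).** Consider a hidden layer of a bias-free INN. For its node $j$, let $\alpha_j$ be the two-row matrix of lower and upper incoming weights, and let $u_j$ be the vector of all lower and upper outgoing weights. Put
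$$\pi_j=\frac12\left(\frac{\|\alpha_j\|_F^2}{\sum_t\|\alpha_t\|_F^2}+\frac{\|u_j\|^2}{\sum_t\|u_t\|^2}\right),$$
reading a fraction with zero denominator as the uniform distribution. Draw $m$ nodes independently from $\pi$. Set $\lambda_j=n_j/(m\pi_j)$ if $j$ is drawn $n_j>0$ times, and $\lambda_j=0$ otherwise. Delete the nodes with $\lambda_j=0$, and multiply $\alpha_j$ and $u_j$ by $\sqrt{\lambda_j}$ for the others.

**Definition 5 (Guarded abstraction).** Let $T$ be $(L,r)$-bounded, let $m,h$ be positive integers, and put $\zeta=\varepsilon/48$. The INN $\hat T$ is built as follows.

1. Thin layers $1,\dots,k-1$ of $\bar T$ in this order, with $m$ draws each. Call the result $T'$ and its first layer $\bar W_0'$.
2. If the first layer of $T$ is a point layer, put
$$H=\frac{(\bar W_0^\top\bar W_0+\bar W_0'^\top\bar W_0')^{1/2}}{\sqrt2\,L_0},\qquad N=2r/\zeta^2,$$
and obtain $Q$ from $H/\zeta$ by lowering every eigenvalue above $1$ to $1$. Otherwise put $Q=\mathrm{Id}$ and $N=d+1$.
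3. Draw an $h\times(d+1)$ standard Gaussian matrix $G$. Put $w_t=\|Qe_t\|/\sqrt N$ and
$$\nu(u)=\tfrac2h\|GQu\|_1+w\cdot|u|.\tag{1}$$
4. Add *guard nodes* to $T'$. In layer $1$, add $2h$ nodes computing $\sigma(\pm\frac2hGQ\bar x)$, and one node with incoming intervals $[-w_t,w_t]$. In each later hidden layer, add one node that sums the guard nodes of the previous layer. Join each guard node of layer $k-1$ to each output by the interval $[-\varepsilon L/8,\varepsilon L/8]$. All other new edges have weight $0$.
5. Read the weights from the constant input as biases of layer $1$.

**Theorem 1.** Let $T$ be an $(L,r)$-bounded INN with $k\ge2$ layers and $d$ inputs, and let $0<\varepsilon\le1$. There is a guarded abstraction $\hat T$ such that:

- (a) $[\![T]\!]\subseteq[\![\hat T]\!]$;
- (b) the excess of $\hat T$ at every $x\in\mathbb R^d$ is at most $\varepsilon L\|\bar x\|$;
- (c) each hidden layer has at most $Ck^2r\varepsilon^{-2}\log(kr/\varepsilon)$ nodes, apart from $g$ guard nodes in layer $1$.

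Here $g\le Cd$. If the first layer of $T$ is a point layer, and in particular if $T$ is an NN, then also $g\le Cr\varepsilon^{-2}\log(2d)$.

We now lay out the steps of the proof. It is convenient to work with a slightly more general object than an INN.

**Definition 6 (Chain).** A *chain* consists of matrix pairs $M_0,\dots,M_{k-1}$ and a $1$-Lipschitz function $\phi_j$ with $\phi_j(0)=0$ at each non-input node. At the outputs, $\phi_j$ is the identity. Write $Mv=(M^lv,M^uv)$, and for a pair $p=(p^l,p^u)$ let
$$\mathit{Box}(p)=\prod_j\operatorname{conv}\{\phi_j(p^l_j),\phi_j(p^u_j)\}.$$
Set $V_0(z)=\{z\}$, $V_{i+1}(z)=\bigcup_{v\in V_i(z)}\mathit{Box}(M_iv)$ and $\mathit{Out}(z)=V_k(z)$.

A chain is thinned as in Definition 4, with $\phi_j$ replaced by $t\mapsto\sqrt{\lambda_j}\,\phi_j(t/\sqrt{\lambda_j})$. This replacement leaves $\sigma$ unchanged. Primes refer to the thinned chain.

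**Lemma 1.** Suppose $\|M_i\|\le1$ and $\|M_i\|_F^2\le r$ for all $i$. Let $0<\zeta\le1$ and $0<\delta\le1/2$, and thin the hidden layers in order with $m\ge Ck^2r\zeta^{-2}\log(kr/(\zeta\delta))$ draws each. With probability at least $1-\delta$, every product of norms of distinct layers $M_i'$ is at most $2$, and
$$d_H(\mathit{Out}(z),\mathit{Out}'(z))\le\zeta\qquad\text{for all }z\in B.$$

The *chain of $T$* has hidden activations $\sigma$, matrices $M_i=\bar W_i/L_i$ for $i\ge1$, and
$$M_0^l=\frac{(\bar W_0^l\ \ {-\bar W_0^u})}{\sqrt2L_0},\qquad M_0^u=\frac{(\bar W_0^u\ \ {-\bar W_0^l})}{\sqrt2L_0}.$$
Let $Y(x)$ and $Y'(x)$ be the sets of output vectors of $\bar T$ and $T'$ on $\bar x$, before the final $\sigma$.

**Lemma 2.** The chain of $T$ satisfies the hypotheses of Lemma 1. The matrix $Q$ satisfies $\|Q\|\le1$ and $\|Q\|_F^2\le N$. If the conclusion of Lemma 1 holds with $\zeta=\varepsilon/48$, then
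$$d_H(Y(x),Y'(x))\le\tfrac{\varepsilon L}{8}\|Q\bar x\|\qquad\text{for all }x.$$

Lemma 1 rests on the following sampling bound, whose quadratic case is the matrix sampling theorem of [13]. Call $F:\mathbb R^3\to\mathbb R$ *tame* if $F(0)=0$ and
$$|F(p)-F(p')|\le(\|p\|+\|p'\|)\,\|p-p'\|.$$
If $F$ is tame, so is $p\mapsto F(\tau p)/\tau^2$ for every $\tau>0$.

**Proposition 2.** Let $a_j$ be matrices with three rows and $\pi$ a probability vector such that $\sum_j\|a_jz\|^2\le\|z\|^2$ for all $z$, and $\|a_j\|_F^2\le r\pi_j$. Let the $F_j$ be tame and $0<\eta,\delta\le1/2$. Form $\lambda$ from $m\ge Cr\eta^{-2}\log(r/(\eta\delta))$ draws from $\pi$, as in Definition 4. With probability at least $1-\delta$,
$$\sup_{z\in B}\Big|\sum_j(\lambda_j-1)F_j(a_jz)\Big|\le\eta .$$

The last ingredient says that the guard covers the error in Lemma 2 without becoming too large.

**Proposition 3.** Let $Q$ be a $D\times D$ matrix with $\|Q\|\le1$ and $\|Q\|_F^2\le N$, where $N\ge1$. If $h\ge C(\min\{D,N\log(2D)\}+\log(1/\delta))$, then with probability at least $1-\delta$ the function (1) satisfies
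$$\|Qu\|\le\nu(u)\le4\|u\|\qquad\text{for all }u\in\mathbb R^D.$$

### 3.2 Optimality of the abstraction

The next theorem places no restriction on the depth or the weights of the competing INN, or on how it is obtained.

**Theorem 2.** Let $k\ge2$, $r\ge2$, $0<\varepsilon\le c$ and $d\ge r/\varepsilon^2$. There is a $(1,r)$-bounded NN $T$ with $k$ layers, $d$ inputs and one output with the following property. Every INN that is sound for $T$ and has excess at most $2\varepsilon$ on $B$ has at least
$$c\,r\varepsilon^{-2}\log(2d\varepsilon^2/r)$$
nodes in layer $1$.

Since $\|\bar x\|\le2$ on $B$, this bound applies to every solution of Problem 1. Hence, for NNs of fixed depth with $\varepsilon\le c$ and $d\ge(r/\varepsilon^2)^2$, the worst-case number of hidden nodes needed in Problem 1 is
$$\Theta(r\varepsilon^{-2}\log d).$$

### 3.3 Encoding the abstraction for an MILP solver

The factor $\log d$ is the cost of being sound on all of $\mathbb R^d$. A single range query needs soundness only on its own input set. In that setting the guard can be replaced by a constant, and the biases no longer enter the norms.

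**Theorem 3.** Let $T$ be an NN with arbitrary biases and an arbitrary $1$-Lipschitz activation at each node. Suppose $\|W_i\|\le L_i$ and $\|W_i\|_F^2\le rL_i^2$, and put $L=\prod_iL_i$. Let $I\subseteq x_0+\rho B$ and $0<\varepsilon\le1$. There is an INN $\hat T$ that keeps at most $Ck^2r\varepsilon^{-2}\log(kr/\varepsilon)$ nodes of each hidden layer, with their activations, such that for all $x\in I$ we have $\mathit{Post}_T(x)\subseteq\mathit{Post}_{\hat T}(x)$ and the excess is at most $\varepsilon L\rho$. The only nontrivial intervals of $\hat T$ are its output biases.

For ReLU activations and polyhedral $I$, the big-M encoding used in [1] applies. A hidden node $s$ with affine pre-activation $p_s$, bounded in absolute value by $K$, contributes the constraints
$$x_s\ge0,\quad x_s\ge p_s,\quad x_s\le p_s+Kq_s,\quad x_s\le K(1-q_s),\quad q_s\in\{0,1\}.$$
We minimize and maximize each output pre-activation and then apply $\sigma$. The resulting mixed integer linear programs (MILPs) enclose the true range to within $\varepsilon L\rho$. They have $O(k^3r\varepsilon^{-2}\log(kr/\varepsilon))$ binary variables, regardless of the widths and the input dimension.

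## 4 Implementation

We describe the cost of the construction, assuming exact real arithmetic and eigendecomposition. We report no experiments.

Definition 5 needs only row and column norms, random draws, matrix products and one eigendecomposition, so it runs in polynomial time. With $m$ and $h$ as in Lemma 1 and Proposition 3, its output satisfies (a) and (b) of Theorem 1 with probability at least $1-2\delta$. The size depends only logarithmically on $1/\delta$.

A verifier may not accept any probability of unsoundness. In that case the random choices can be checked and redrawn.

**Proposition 4.** Fix $k$, $r$ and $\varepsilon$. For $(L,r)$-bounded INNs whose first layer is a point layer, an algorithm with polynomial expected running time always returns an INN satisfying (a)–(c) of Theorem 1, with $g\le Cr\varepsilon^{-2}\log(2d)$.

The degree of this polynomial is $O(r/\varepsilon^2)$, so the checked construction costs much more than forming $T/P$. Our size bounds are informative only when the widths are well above $k^2r/\varepsilon^2$. They give no reduction for networks as narrow as the ACAS Xu benchmarks used in [1].

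## 5 Conclusions

Sound interval abstractions can be given a precision guarantee at a size independent of the hidden widths. For NNs of fixed depth and large input dimension the optimal size is $\Theta(r\varepsilon^{-2}\log d)$, and no strategy for choosing partitions attains it. We do not know the optimal dependence on depth, or whether $O(r\varepsilon^{-2}\log d)$ guard nodes suffice when the first layer has interval weights. A deterministic construction that is polynomial in all parameters also remains open.

## 6 Supplementary material

**Results used.** A nested sequence of partitions $\mathcal A_n$ of $B$ is *admissible* if $|\mathcal A_n|<2^{2^n}$. Let $A_n(z)$ be the cell containing $z$. For a pseudometric $\varrho$ put
$$\gamma_{\alpha,p}(\varrho)^p=\inf_{(\mathcal A_n)}\sup_{z\in B}\sum_{n\ge0}\big(2^{n/\alpha}\operatorname{diam}_\varrho A_n(z)\big)^p .$$
Let $e_n(\varrho)$ be the least radius of a cover of $B$ by fewer than $2^{2^n}$ balls centered in $B$. Besides symmetrization, contraction and Gaussian concentration [19], we use the following facts.

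- **(F1)** A centered Gaussian process on $B$ with canonical pseudometric $\varrho$ has expected supremum within constant factors of $\gamma_{2,1}(\varrho)$. The upper bound also holds for Rademacher sums [18, Chapter 2].
- **(F2)** For every norm $\Lambda$, $\gamma_{4,2}(\Lambda)\le C\sup_n2^{n/4}e_n(\Lambda)$. This is Talagrand's theorem on $2$-convex bodies, applied to $B$ ([18, Theorem 4.1.4], [15, Theorem 5.8]).
- **(F3)** For every norm $\Lambda$, $e_n(\Lambda)\le C2^{-n/2}\,\mathbb E\Lambda(g)$, where $g$ is a standard Gaussian vector (dual Sudakov inequality [19]).
- **(F4)** For $D\times D$ matrices $X_t$ and independent standard Gaussians $g_t$, we have $\mathbb E\|\sum g_tX_t\|\le\sqrt{2v\log(2D)}$, where $v=\max(\|\sum X_tX_t^\top\|,\|\sum X_t^\top X_t\|)$ [20].
- **(F5)** Let $Z=\sup_f|\sum_t(f(X_t)-\mathbb Ef(X_t))|$ over a separable class, with $X_t$ i.i.d., $|f|\le b$ and $\sum_t\mathbb Ef(X_t)^2\le v$. With probability at least $1-\delta$, $Z\le2\mathbb EZ+C\sqrt{v\log(1/\delta)}+Cb\log(1/\delta)$ [21, Chapter 12].
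- **(F6)** Let $A\subseteq\{\pm1\}^\ell$ have density $\alpha>0$, and let $X$ be the Hamming distance from a uniform point to $A$. Then $\mathbb EX\le\sqrt{(\ell/2)\ln(1/\alpha)}$ and $\Pr(X\ge t)\le\alpha^{-1}e^{-t^2/\ell}$. Both follow from the bounded differences inequality [21], which gives $\alpha\le e^{-2(\mathbb EX)^2/\ell}$ and $\Pr(X\ge t)\le e^{-2((t-\mathbb EX)^+)^2/\ell}$.

**Proof of Proposition 1.** For $x\in I\subseteq B$, the output of $T_d$ is
$$\frac{\mathbb E_\xi\,\sigma(\xi\cdot x)}{\sqrt d}=\frac{\mathbb E_\xi|\xi\cdot x|}{2\sqrt d}\le\frac1{2\sqrt d}\le\frac14 .$$

Let $\alpha_{\hat s}=|\hat s|/2^d$ and $y\in\{\pm1\}^d$. In $T_d/P$, each block $\hat s$ has outgoing weight $|\hat s|2^{-d/2}$ and may use the incoming weights of any one of its members. These choices are also among the mergings that the abstraction of [3] contains by definition.

On input $y/\sqrt d$, choose in each block a member nearest to $y$. Since $\xi\cdot y=d-2\operatorname{dist}(\xi,y)$, the output is at least $1-\frac2d\sum_{\hat s}\alpha_{\hat s}\operatorname{dist}(y,\hat s)$. By (F6) and Jensen's inequality, the average of this quantity over $y$ is at least
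$$1-\Big(\frac2d\sum_{\hat s}\alpha_{\hat s}\ln\frac1{\alpha_{\hat s}}\Big)^{1/2}\ge1-\Big(\frac{2\ln|P|}{d}\Big)^{1/2}\ge\frac12.\qquad\square$$

**Proof of Proposition 2.** *Step 1: a Rademacher bound.* Fix tame functions $\tilde F_1,\dots,\tilde F_m$ and three-row matrices $\tilde a_t$ with $\|\tilde a_t\|_F\le\kappa$. Put $\Sigma^2=\sup_{z\in B}\sum_t\|\tilde a_tz\|^2$. We claim that, for independent signs $\xi_t$,
$$\mathbb E\sup_{z\in B}\Big|\sum_t\xi_t\tilde F_t(\tilde a_tz)\Big|\le C\kappa\Sigma\sqrt{\log(2m)}.\tag{2}$$
We may restrict $z$ to the span of all the rows, which has dimension at most $3m$. On this span,
$$\Lambda_4(z)=\Big(\sum_t\|\tilde a_tz\|^4\Big)^{1/4}\quad\text{and}\quad\Lambda_\infty(z)=\max_t\|\tilde a_tz\|$$
are norms.

For $p,p'\in\mathbb R^3$ write $s=p+p'$ and $e=p-p'$. The matrix $pp^\top-p'p'^\top=(se^\top+es^\top)/2$ has Frobenius norm at least $\|s\|\|e\|/\sqrt2$. Also $\|p\|+\|p'\|\le\|s\|+\|e\|$. So every tame $F$ satisfies
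$$|F(p)-F(p')|\le\sqrt2\,\|pp^\top-p'p'^\top\|_F+\|p-p'\|^2 .$$
The canonical pseudometric $\varrho$ of the process in (2) therefore satisfies
$$\varrho(z,z')\le\sqrt2\,\varrho_1(z,z')+\Lambda_4(z-z')^2,$$
where $\varrho_1$ is the canonical pseudometric of the Gaussian process $\sum_t\sum_{i,i'\le3}g_{tii'}(\tilde a_tz)_i(\tilde a_tz)_{i'}$.

For each of the nine pairs $(i,i')$, the sum over $t$ is the quadratic form of a Gaussian matrix series with $v\le\kappa^2\Sigma^2$. By (F1) and (F4),
$$\gamma_{2,1}(\varrho_1)\le C\kappa\Sigma\sqrt{\log(2m)}.$$

For $z,z'\in B$ we have $\Lambda_4(z-z')^2\le2\Sigma\Lambda_\infty(z-z')$. Since $\mathbb E\Lambda_\infty(g)\le C\kappa\sqrt{\log(2m)}$, (F3) gives $e_n(\Lambda_4)^2\le C2^{-n/2}\kappa\Sigma\sqrt{\log(2m)}$. By (F2),
$$\inf_{(\mathcal A_n)}\sup_z\sum_n2^{n/2}\big(\operatorname{diam}_{\Lambda_4}A_n(z)\big)^2=\gamma_{4,2}(\Lambda_4)^2\le C\kappa\Sigma\sqrt{\log(2m)}.$$

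Take admissible sequences witnessing the last two bounds. Their common refinement, shifted by one index, is admissible and shows that $\gamma_{2,1}(\varrho)\le C\kappa\Sigma\sqrt{\log(2m)}$. The process is symmetric and vanishes at $0$, so (F1) proves (2).

*Step 2: sampling.* If the $t$-th draw is $j$, put $\tau=\sqrt{m\pi_j}$, $\tilde a_t=a_j/\tau$ and $\tilde F_t(p)=F_j(\tau p)/\tau^2$. Then
$$\sum_t\tilde F_t(\tilde a_tz)=\sum_j\lambda_jF_j(a_jz),$$
which has mean $\sum_jF_j(a_jz)$. We may take $\kappa^2=r/m$.

Let $Z$ be the supremum in the proposition. Symmetrization and (2) give $\mathbb EZ\le\theta\,\mathbb E\Sigma$ with $\theta=C\sqrt{r\log(2m)/m}$. The same inequality for the tame function $\|p\|^2$ gives $\mathbb E\Sigma^2\le1+\theta(\mathbb E\Sigma^2)^{1/2}$. Hence $\mathbb E\Sigma\le1+\theta$ and $\mathbb EZ\le\theta(1+\theta)$.

Finally, for $z\in B$ we have $|\tilde F_t(\tilde a_tz)|\le\|\tilde a_tz\|^2\le r/m$ and $\sum_t\mathbb E\|\tilde a_tz\|^2\le1$. So (F5) applies with $b=v=r/m$. For the stated $m$ it gives $Z\le\eta$ with probability at least $1-\delta$. $\square$

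**Proof of Proposition 3.** For $w_t>0$ put $\psi_t=Qe_t/w_t$, a vector of norm $\sqrt N$. Let $V=\operatorname{conv}\{0,\pm\psi_t\}$. Then $w\cdot|u|\le1$ implies $Qu\in V$. The Gaussian width of $V\cap2B$ satisfies
$$\omega=\mathbb E\sup_{v\in V\cap2B}g\cdot v\le\min\{2\sqrt D,\sqrt{2N\log(2D)}\}.$$

Put $\Theta(v)=\frac1h\|Gv\|_1-\sqrt{2/\pi}\,\|v\|$, which has mean zero. Symmetrization and contraction give $\mathbb E\sup_{V\cap2B}|\Theta|\le4\omega/\sqrt h$. This supremum is a $(2/\sqrt h)$-Lipschitz function of $G$. By Gaussian concentration it is at most $1/8$ with probability at least $1-\delta$. We use only the weaker statement
$$|\Theta(v)|\le1/4\qquad\text{for }v\in V\cap B.\tag{3}$$

Suppose $\|Qu\|=1$. Either $w\cdot|u|>1$, or $Qu\in V\cap B$ and then $\frac2h\|GQu\|_1\ge2(\sqrt{2/\pi}-\frac14)>1$. In both cases $\nu(u)\ge1$.

Suppose $\|u\|=1$. Since $\|w\|\le1$ and $\|Q\|\le1$, we have $w\cdot|u|\le1$ and $Qu\in V\cap B$. Thus $\nu(u)\le2(\sqrt{2/\pi}+\frac14)+1<4$.

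Both inequalities extend to all $u$ by homogeneity. $\square$

**Proof of Lemma 1.** Comparing the endpoints of two boxes in each coordinate gives
$$d_H(\mathit{Box}(p),\mathit{Box}(\tilde p))\le\big\|\max(|p^l-\tilde p^l|,|p^u-\tilde p^u|)\big\|\le\|p-\tilde p\|.\tag{4}$$
In particular, $v\mapsto\mathit{Box}(M_iv)$ is $\|M_i\|$-Lipschitz and maps $0$ to $\{0\}$. Also, since $\sum_j\lambda_j\pi_j=1$, thinning a layer at most doubles the squared Frobenius norms of its two adjacent matrix pairs.

*One layer.* Put $\eta=\zeta/(2k)$. Consider a layer whose incoming pair $A$ and outgoing pair $U$ have norms at most $2$ and squared Frobenius norms at most $2r$. For $z=(y,v)$ define $a_jz=(u_j\cdot y,\ \alpha_jv)\in\mathbb R^3$. Then
$$\sum_j\|a_jz\|^2\le8\|z\|^2,\qquad\|a_j\|_F^2\le8r\pi_j .$$
Each of the following choices of $F_j(s,t,t')$ is tame:
$$\max(t^2,t'^2),\qquad s^2,\qquad\max\big(s\phi_j(t),s\phi_j(t')\big).$$
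Apply Proposition 2 to each choice, with matrices $a_j/\sqrt8$, functions $F_j(\sqrt{72}\,p)/72$, accuracy $\eta/72$ and failure probability $\delta/(3k)$. With probability at least $1-\delta/k$, all three choices satisfy
$$\Big|\sum_j(\lambda_j-1)F_j(a_jz)\Big|\le\eta\qquad\text{for }\|z\|\le3.\tag{5}$$

The first choice gives $\|A'\|^2\le\|A\|^2+\eta$.

By duality, $\|U\|^2$ is the maximum of $\sum_j(u_j\cdot y)^2$ over those $y=(y^l,y^u)$ with $\big\||y^l|+|y^u|\big\|\le1$. Such $y$ lie in $B$, so the second choice gives $\|U'\|^2\le\|U\|^2+\eta$.

For the third choice, $\sum_jF_j(a_jz)$ and $\sum_j\lambda_jF_j(a_jz)$ are the support functions at $y$ of the convex sets $U\mathit{Box}(Av)$ and $U'\mathit{Box}'(A'v)$. The Hausdorff distance between compact convex sets is the largest difference of their support functions on $B$. Hence
$$d_H\big(U\mathit{Box}(Av),\,U'\mathit{Box}'(A'v)\big)\le\eta\qquad\text{for }\|v\|\le2.\tag{6}$$

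*All layers.* Thin the layers in order, conditioning on (5) at the earlier steps. Each matrix pair changes at most twice, so its squared norm stays at most $1+2\eta\le1+1/k$. When a layer is thinned, its incoming pair has changed at most once and its outgoing pair has not changed. The hypotheses of the one-layer argument therefore hold at every step, and the total failure probability is at most $\delta$.

At every stage, a product of norms of distinct layers is at most $(1+1/k)^{k/2}<2$. So $V_{i-1}(z)\subseteq2B$ for $z\in B$. By (6) and (4), thinning layer $i$ moves $V_{i+1}(z)$ by at most $\eta$, and therefore moves $\mathit{Out}(z)$ by at most $2\eta$. The total change is at most $2k\eta=\zeta$. $\square$

**Proof of Lemma 2.** The hypotheses of Lemma 1 are immediate for $i\ge1$. For $i=0$, the triangle inequality and $\|z_1\|+\|z_2\|\le\sqrt2\|(z_1,z_2)\|$ give $\|M_0\|\le1$. Moreover $\|M_0\|_F^2=\|\bar W_0\|_F^2/L_0^2\le r$.

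Different nodes choose their weights independently. The possible pre-activations of an interval layer on a vector $v$ therefore form the box with corners $W^lv^+-W^uv^-$ and $W^uv^+-W^lv^-$. Hidden values are nonnegative and $\sigma$ is positively homogeneous, so
$$Y(x)=\sqrt2L\,\mathit{Out}(\bar x^+,\bar x^-).$$
The distributions $\pi$ for $\bar T$ and for its chain coincide, so the same identity relates $Y'$ and $\mathit{Out}'$.

For $u\in\mathbb R^{d+1}$ put $\Delta(u)=d_H(\mathit{Out}(u^+,u^-),\mathit{Out}'(u^+,u^-))$. Lemma 1 and homogeneity give $\Delta(u)\le\zeta\|u\|$. Since $4\sqrt2\,\zeta\le\varepsilon/8$, it suffices to prove $\Delta(u)\le4\zeta\|Qu\|$. When $Q=\mathrm{Id}$ and $N=d+1$, this and the norm bounds on $Q$ are clear.

Now let the first layer be a point layer. Put $A=\bar W_0/(\sqrt2L_0)$ and $A'=\bar W_0'/(\sqrt2L_0)$, so that $H^2=A^\top A+A'^\top A'$. Then $\|H\|_F^2\le r/2+r$, which gives $\|Q\|_F^2\le N$. The bound $\|Q\|\le1$ holds by construction.

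We have $M_0(u^+,u^-)=(Au,Au)$, and likewise for $M_0'$. By (4) and the bounds on products of norms,
$$|\Delta(u)-\Delta(\tilde u)|\le\|A(u-\tilde u)\|+2\|A'(u-\tilde u)\|\le3\|H(u-\tilde u)\|.$$
Let $\Pi$ project onto the eigenvectors of $H$ with eigenvalue above $\zeta$. Then
$$\Delta(u)\le\zeta\|\Pi u\|+3\|H(u-\Pi u)\|=\zeta\|Q\Pi u\|+3\zeta\|Q(u-\Pi u)\|\le4\zeta\|Qu\|.\qquad\square$$

**Proof of Theorem 1.** Take the least $m$ and $h$ allowed by Lemma 1 and Proposition 3, with $\delta=1/4$ and $D=d+1$. Proposition 3 is applied conditionally on the thinning. Both conclusions hold with probability at least $1/2$, and we fix such an outcome. Layer $1$ has at most $m+2h+1$ nodes and each later hidden layer has at most $m+1$. This gives (c) and the bounds on $g=2h+1$.

On input $x$, the guard nodes of layer $1$ are nonnegative, and the largest possible value of their sum is $\nu(\bar x)$. The guard shares no hidden nodes with $T'$, and each output chooses its guard weights independently. So the output vectors of $\hat T$ before the final $\sigma$ form the set
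$$\hat Y(x)=Y'(x)+[-s,s]^{S_k},\qquad s=\tfrac{\varepsilon L}8\,\nu(\bar x).$$
Lemma 2 and Proposition 3 give $d_H(Y(x),Y'(x))\le s\le\varepsilon L\|\bar x\|/2$. Consequently
$$Y(x)\subseteq\hat Y(x)\subseteq Y(x)+[-2s,2s]^{S_k}.$$
Applying the coordinatewise $1$-Lipschitz map $\sigma$ gives (a) and (b). $\square$

**Proof of Theorem 2.** *The network.* Put $n=\lfloor c_1r/\varepsilon^2\rfloor$ and $\ell=\lfloor\log_2(d/n)\rfloor$ for a small constant $c_1$. Since $d\ge r/\varepsilon^2$, a small $c_1$ makes $\ell$ exceed any prescribed constant and gives $\ell\ge\log_2(2d\varepsilon^2/r)$. For $\varepsilon\le c$ we also have $n\ge r$. We may assume $d=n2^\ell$, by giving the surplus inputs zero weights and fixing their values to $0$. Put $D=n\ell$.

Index the inputs by pairs $(i,\xi)$, where $1\le i\le n$ is the *group* and $\xi\in\{\pm1\}^\ell$. Define $\Psi:\mathbb R^d\to(\mathbb R^\ell)^n$ by
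$$(\Psi x)_i=\sum_\xi x_{i,\xi}\,\xi .$$
Its $D$ rows are orthogonal and have squared norm $2^\ell$.

Let $T$ have no biases and first matrix $W_0=\sqrt{r/(4d\ell)}\binom{\Psi}{-\Psi}$. The second layer is one node with all weights $(2D)^{-1/2}$, and any further layers copy this value. Then $\|W_0\|_F^2=r/2$ and $\|W_0\|^2=r/(2D)\le1$, so $T$ is $(1,r)$-bounded. Its output $f$ satisfies
$$f(x/\sqrt d)=\kappa\,\frac{\|\Psi x\|_1}{d\ell},\qquad\kappa=\sqrt{r/(8n)}.\tag{7}$$

*Inputs that the abstraction confuses.* Let $\hat T$ be sound for $T$ and have $m\le c_2D$ nodes in layer $1$, where $c_2\le1/8$ is a small constant. Let $Z$ and $R\ge0$ be the matrices of midpoints and radii of its first-layer weight intervals. On input $x$, the first pre-activations form the box with corners $Zx-R|x|+b_1^l$ and $Zx+R|x|+b_1^u$. Hence
$$Zx=Zx'\ \text{ and }\ R|x|\le R|x'|\quad\Longrightarrow\quad\mathit{Post}_{\hat T}(x)\subseteq\mathit{Post}_{\hat T}(x').\tag{8}$$

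Let $x'$ be a vertex of the polytope $[-1,1]^d\cap\ker Z$. The set $J$ of its coordinates equal to $\pm1$ has size at least $d-m\ge7d/8$. Let $\mathcal K$ be the set of vectors $x$ supported on $J$ such that
$$R|x|\le R\mathbf 1_J\qquad\text{and}\qquad\sum_\xi|x_{i,\xi}|\le2^\ell\ \text{ for every }i .$$
This set is compact, convex and symmetric, and $R|x|\le R|x'|$ on it. We will show that
$$\omega:=\max\{\|\Psi x\|_1:x\in\mathcal K\cap\ker Z\}\ge d\ell/384.\tag{9}$$
To do so, we bound $\mathbb E\chi(y)$ from both sides, where $\chi(y)=\max_{x\in\mathcal K}y\cdot\Psi x$ and $y$ is uniform in $\{\pm1\}^D$.

*Lower bound on $\mathbb E\chi$.* Discard the rows of $R$ that vanish on $J$, and normalize the remaining constraints of $\mathcal K$ as $\mu_s\cdot|x|\le1$ for $1\le s\le q$. Here $q\le m+n$, $\mu_s\ge0$ and $\sum_{t\in J}\mu_s(t)\le1$. Write $\mu_\beta=\sum_s\beta_s\mu_s$. By linear programming duality,
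$$\chi(y)=\min\Big\{\sum_s\beta_s:\ \beta\ge0,\ \ \mu_\beta(i,\xi)\ge|y_i\cdot\xi|\ \text{ for all }(i,\xi)\in J\Big\}.$$

Suppose $\chi(y)\le d\ell/32$. Round each coordinate of an optimal $\beta$ up to a multiple of $d\ell/(32q)$. The result is feasible for $y$ and has sum at most $d\ell/16$. There are at most $\binom{3q}{q}\le8^q$ such rounded vectors.

Fix one of them. By Markov's inequality, at most $d/8$ points of $J$ have $\mu_\beta\ge\ell/2$. So the set $A=\{t\in J:\mu_\beta(t)<\ell/2\}$ has at least $3d/4$ points, and it has density at least $1/2$ in at least $n/2$ groups.

If $\beta$ is feasible for $y$, then $y_i\cdot\xi<\ell/2$ for all $(i,\xi)\in A$. In each of these groups, $y_i$ is then at Hamming distance more than $\ell/4$ from the part of $A$ in that group. By (F6), independence of the $y_i$, and a union bound,
$$\Pr\big(\chi(y)\le d\ell/32\big)\le8^{m+n}\big(2e^{-\ell/16}\big)^{n/2}\le\tfrac12$$
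when $\ell$ is large and $c_2$ is small. Since $\chi\ge0$, we obtain $\mathbb E\chi\ge d\ell/64$.

*Upper bound on $\mathbb E\chi$.* For $x\in\mathcal K$, every entry of $\Psi x$ has absolute value at most $2^\ell$. Thus $\|\Psi x\|_1\le d\ell$ and $\|\Psi x\|\le d\ell/\sqrt D$.

The symmetric convex set $Z\mathcal K$ has dimension at most $m$. By the volume bound, it has a $(1/256)$-net in its own norm consisting of at most $768^m$ points $Zx_a$ with $x_a\in\mathcal K$. Every $x\in\mathcal K$ can therefore be written as
$$x=x_a+u/256+v,\qquad u\in\mathcal K,\quad v\in3\mathcal K\cap\ker Z .$$
The maximal inequality for finitely many Rademacher sums now gives
$$\mathbb E\chi\le d\ell\sqrt{\frac{2m\ln768}{D}}+\frac{d\ell}{256}+3\omega\le\frac{d\ell}{128}+3\omega$$
for small $c_2$. Together with the lower bound, this proves (9).

*Conclusion.* Let $x$ attain the maximum in (9). By soundness and (8), $f(x/\sqrt d)$ is an output of $\hat T$ at the point $x'/\sqrt d\in B$. By (7), this output is at least $\kappa/384$.

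On the other hand, $\|\Psi x'\|_1\le\sqrt D\,2^{\ell/2}\sqrt d=d\sqrt\ell$, so the true output at that point is at most $\kappa/\sqrt\ell$. For large $\ell$ the excess is at least $\kappa/800$, which exceeds $2\varepsilon$ when $c_1$ is small. Excess at most $2\varepsilon$ on $B$ therefore forces $m>c_2n\ell$, which is the claimed bound. $\square$

**Proof of Theorem 3.** Let $\sigma_j$ be the activation of node $j$, and let $p_j$ be its pre-activation on input $x_0$. Put $\tau_i=\rho L_0\cdots L_{i-1}$. Form the chain with $M_i=(W_i,W_i)/L_i$ and, at a hidden node $j\in S_i$,
$$\phi_j(t)=\frac{\sigma_j(p_j+\tau_it)-\sigma_j(p_j)}{\tau_i}.$$
All its sets $V_i(z)$ are singletons. By induction on the layers, the output pre-activation of $T$ at $x_0+\rho z$ is $(p_j)_{j\in S_k}+L\rho\,\mathit{Out}(z)$.

Apply Lemma 1 with $\zeta=\varepsilon/2$ and undo the scalings. The thinned chain becomes a network in which each surviving node $j$ keeps $\sigma_j$ and has its outgoing weights multiplied by $\lambda_j$. Its biases are those for which every remaining node has pre-activation $p_j$ at $x_0$.

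On $x_0+\rho B$, the output pre-activations of this network are within $\varepsilon L\rho/2$ of those of $T$. Widen each output bias by this amount on both sides. This gives the inclusion. The excess is at most $\varepsilon L\rho$ because the output activations are $1$-Lipschitz. $\square$

**Proof of Proposition 4.** The proof of Theorem 1 uses the random choices only through (5) and (3). For each of these we give a test that implies it and is passed with probability at least $1/2$. Each stage is redrawn until it passes.

*Testing (5).* Enlarge $m$ by a constant factor, so that (5) holds with $\eta/2$ in place of $\eta$ with probability at least $1/2$. Let $\Phi(z)$ be the sum in (5), and put $E=(\sum_j(1+\lambda_j)a_j^\top a_j)^{1/2}$. Then $\|E\|_F^2\le16r$. For $z,z'\in3B$, tameness and the Cauchy–Schwarz inequality give
$$|\Phi(z)-\Phi(z')|\le(\|Ez\|+\|Ez'\|)\,\|E(z-z')\|\le24\sqrt r\,\|E(z-z')\|.$$
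At most $Cr^2/\eta^2$ eigenvalues of $E$ exceed $c\eta/\sqrt r$. Take a $(c\eta/r)$-net of the ball of radius $3$ in the span of their eigenvectors. Its size is bounded in terms of $r$ and $\eta$ alone, and every value of $\Phi$ on $3B$ is within $\eta/2$ of a value on the net. Accept if $|\Phi|\le\eta/2$ on the net for all three choices of $F_j$.

*Testing (3).* Take $h=\lceil CN\log(2d+2)\rceil$, and use the notation of the proof of Proposition 3. The function $\Theta$ is $2$-Lipschitz for the Hilbert norm given by $\|v\|_G^2=\|v\|^2+\|Gv\|^2/h$. Let $s=\lceil1280N\rceil$. Accept if both of the following hold:

- $\|\psi_t\|_G^2\le5N$ for every $t$;
- $|\Theta|\le1/8$ at every point of $2B$ that is an average of $s$ elements of $\{0,\pm\psi_t\}$.

The first condition fails with probability at most $(d+1)e^{-h/2}$ by Gaussian concentration. The second follows from $\sup_{V\cap2B}|\Theta|\le1/8$, which was shown in the proof of Proposition 3. For large $C$, both hold with probability at least $1/2$.

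Suppose the test accepts, and write $v\in V\cap B$ as the mean of a distribution on $\{0,\pm\psi_t\}$. The average of $s$ independent samples has mean squared $\|\cdot\|_G$-distance at most $5N/s\le1/256$ from $v$ (Maurey's argument). Some average is therefore within $1/16$ of $v$, and it lies in $2B$. Hence $|\Theta(v)|\le1/8+2/16=1/4$, which is (3). The test examines at most $(2d+3)^s$ points, and $s=O(r/\varepsilon^2)$. $\square$
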